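# The Price of Approximate Differential Privacy, up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an absolute constant, how many records are needed in the worst case to answer $K$ counting queries on a universe of size $N$ under $(\varepsilon,\delta)$-differential privacy, when all but a $\beta$ fraction of the answers must have error at most $\alpha$. No relation among the six parameters is assumed. In the setting of Bun, Ullman, and Vadhan (STOC'14), where $N=2^d$ and $K\ge d/\alpha^2$, and for $\delta\le\varepsilon/d$, the answer is
$$
\Theta\left(\frac{\sqrt{d\,\min\{d,\log(\varepsilon/\delta)\}}}{\varepsilon\alpha^2}\cdot\log\min\left\{\frac1\beta,\frac{2\alpha^2K}{d}\right\}\right).
$$
Our result extends the lower bound of Lyu and Talwar (STOC'25) and improves the private multiplicative weights upper bound by a factor of up to $\log K$. We also prove that $k$-way marginals are, up to a constant, as hard as any family of the same size, whenever $k$ is constant or $\alpha$ is at least inverse polynomial in $d$.

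## 1 Introduction

A database $D\in\mathcal X^n$ holds one record for each of $n$ people. A *counting query* asks for the fraction of records that satisfy a predicate. Given a family $\mathcal Q$ of such queries, we want to publish answers under $(\varepsilon,\delta)$-differential privacy [DMNS06] so that all but a $\beta$ fraction are within $\pm\alpha$ of the truth. The least $n$ for which this is possible is the *sample complexity* of $\mathcal Q$. How large can it be, given only that $|\mathcal X|\le N$ and $|\mathcal Q|\le K$?

Take $\beta=0$ and $N=2^d$ for the moment. Private multiplicative weights [HR10, GRU12] works with
$$
n=O\left(\frac{\sqrt{d\log(1/\delta)}\,\log K}{\varepsilon\alpha^2}\right).\tag{1}
$$
Bun, Ullman, and Vadhan [BUV14] used fingerprinting codes to prove a lower bound of $\tilde\Omega(\sqrt d\log K/(\varepsilon\alpha^2))$ when $d\ge6\log(1/\alpha)$, $K\ge d/\alpha^2$, and $\delta=o(1/n)$. Lyu and Talwar [LT25] later matched (1) up to a constant, under high-dimensional hypotheses on the parameters.

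Where their hypotheses hold, the case $\beta=0$ is therefore settled. But (1) is not the general answer, and we will see that it is not even the answer throughout the range of [BUV14]. We find the general answer by improving both the lower and the upper bound.

To state it, define
$$
\phi(b)=\min\left\{\frac b\varepsilon,\ \frac{\sqrt{b\ln(e+\varepsilon/\delta)}}{\varepsilon},\ \frac1\delta\right\},
$$
with the convention $1/0=\infty$. Call a triple $(h,\ell,b)$ of positive integers *admissible* if
$$
h\le\alpha^{-2},\qquad 2^\ell\le1/\beta,\qquad h\,\ell\,2^b\le N,\qquad h\,b\,2^\ell\le K,\tag{2}
$$
and set
$$
\Lambda=\max_{(h,\ell,b)\text{ admissible}}\ \frac{\sqrt h\;\ell\;\phi(b)}{\alpha}.
$$
A triple describes a hard instance made of $h\ell$ subdatabases with $b$ attributes each. The last two constraints say that its universe and its queries fit within $N$ and $K$.

**Theorem 1.1.** *There is an absolute constant $c_0>0$ such that the following holds. Let $N,K\ge1/c_0$, $\alpha\in(0,c_0]$, $\beta,\delta\in[0,c_0]$, and $\varepsilon\in(0,1]$. The largest sample complexity of a family of at most $K$ counting queries on at most $N$ points is $\Theta(\Lambda)$, with absolute implied constants.*

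In the range studied in [BUV14], the maximum has a closed form.

**Corollary 1.2.** *In Theorem 1.1, let $N=2^d$, $d\ge6\log(1/\alpha)$, and $d/\alpha^2\le K\le2^{2^{d/3}}$. If $\delta\le\varepsilon/d$ or $K\ge(d/\alpha^2)^2$, then the largest sample complexity is*
$$
\Theta\left(\frac{\phi(d)}{\alpha^2}\cdot\log\min\left\{\frac1\beta,\frac{2\alpha^2K}{d}\right\}\right).
$$

For $\beta=0$ and under the hypotheses of [LT25], this recovers their bound. It goes further in three ways.

- The factor $\log K$ in (1) should be $\log(2\alpha^2K/d)$. At $K=d/\alpha^2$ our algorithm saves the whole logarithm.
- The factor $\sqrt{\log(\varepsilon/\delta)}$ remains necessary for $\delta$ far above $1/n$. It persists until publishing a random sample of the rows becomes optimal.
- Allowing wrong answers reduces the logarithm to $\log(1/\beta)$ and no further. The lower bounds of [BUV14] treat the two ends, $\beta=0$ and constant $\beta$.

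Theorem 1.1 also covers small universes and small query families, where the hypotheses of the corollary fail.

Next we consider the family $\mathcal M_{k,d}$ of monotone $k$-way marginals on $\{0,1\}^d$. For a constant $a$, the lower bound in [BUV14] is $\tilde\Omega(k\sqrt d/\alpha^2)$ when $k\ge a+2$ and $\alpha\ge d^{-0.499a}$. We find the exact order.

**Theorem 1.3.** *Fix an integer $a\ge1$ and let $d$ be sufficiently large. Let $2\le k\le d$, let $\beta=0$, and let $\alpha,\varepsilon,\delta$ be as in Theorem 1.1. If $k\le a$ or $\alpha\ge d^{-a}$, then $\mathcal M_{k,d}$ has sample complexity $\Theta_a(\Lambda)$, where $\Lambda$ is evaluated at $N=2^d$ and $K=|\mathcal M_{k,d}|$. In particular, if $k\ge a+1$ and $\alpha\ge d^{-0.499a}$, the sample complexity is*
$$
\Theta_a\left(\frac{k\log(2d/k)\,\phi(d)}{\alpha^2}\right).
$$

For $k=2$ this exceeds, by a factor of $\log d$, the bound implied by the mean-squared-error result of [LT25]. When $k$ is unbounded and $\alpha$ is superpolynomially small, Theorem 5.3 still gives a lower bound, but we do not determine the exact order there.

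### 1.1 Our Techniques

**Fingerprinting in Two Levels.** A fingerprinting attack gives each record a score measuring its correlation with the output [Tar08, BUV14, DSS+15]. Steinke and Ullman [SU16] gained a factor $\sqrt{\log(1/\delta)}$ by repeating each record and applying group privacy. Repetition inflates $\delta$ exponentially, and their argument assumes $\delta\le n^{-1-\Omega(1)}$.

We replace the copies by a cluster of correlated records. The correlation is chosen so that the score of a cluster is, up to a small remainder, a sum of scores of its members. Group privacy controls moderate values of the cluster's score. Its largest values are controlled one member at a time, which avoids the exponential inflation.

**Composition.** Following [BUV14], we place many independent hard databases side by side and recover their attribute means from linear measurements. They use two successive reconstruction steps, and the second tolerates no wrong answers. We use one step, whose measurements are tensor products of all sign patterns with a small set of random sign vectors. This loses only constants and tolerates wrong answers. The tensor structure also lets us express the queries through marginals.

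**Matching Algorithms.** The constraints that are tight at an optimal triple tell us which algorithm to run. When $b$ is large compared with $\log(\varepsilon/\delta)$, we first answer all but a $4^{-\ell}$ fraction of the queries. We then repair the rest in phases of geometrically decreasing length. When $b$ is small, pure privacy is already optimal, and we run the exponential mechanism on a sequence of shrinking nets.

### 1.2 Other Related Work

The closest work is [BUV14] and [LT25]. Our hard families have the product form introduced in [BUV14]. Reconstruction from noisy linear measurements goes back to [DN03], and its error-tolerant form to [DMT07]. Lemma 3.1 is a variant of the usual fingerprinting lemma [DSS+15, BSU17].

Correcting a few large errors in order to avoid a union bound was proposed in [SU16]. Ghazi, Kumar, and Manurangsi [GKM21] iterated this correction. They, and Dagan and Kur [DK22], obtained the bound $O(\sqrt{K\log(1/\delta)}/(\varepsilon\alpha))$. Our repair lemma follows the plan of [GKM21], with a cost that scales with the number of answers needing repair. We select queries by the exponential mechanism as in [HLM12], in the selection-only form also used in [Fit26, Zou26]. Additive updates for query release appear in [GRU12].

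For $\delta=0$, Fitzsimons [Fit26] and Zou [Zou26] proved the upper bound $O(\log N\log K/(\varepsilon\alpha^2))$, which matches Hardt's lower bound [Har11] in high dimensions. Nikolov [Nik23] gave tight worst-case bounds for Euclidean error. We need sharper logarithms than [Fit26, Zou26] provide, so Section 6.3 gives a separate argument, based on the covering estimates of Maurey and Carl [Car85]. Nets at several scales were used for query release in [BBNS19]. Bounds for individual query families, tight up to polylogarithmic factors, appear in [NTZ13].

## 2 Preliminaries

We write $\log$ for $\log_2$ and $u_+=\max\{u,0\}$. Throughout, $0<\varepsilon\le1$ and
$$
\Delta=\varepsilon/\delta,\qquad L=\ln(e+\Delta),\qquad\text{so that}\qquad\varepsilon\phi(b)=\min\{b,\sqrt{bL},\Delta\}.
$$
The function $\phi(b)$ is nondecreasing and $\phi(b)/b$ is nonincreasing. The letter $C$ denotes a sufficiently large constant, which may vary between statements. The constant $c_0$ is chosen after all the others.

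### 2.1 Differential Privacy

An algorithm $\mathcal A$ on $\mathcal X^n$ is *$(\varepsilon,\delta)$-differentially private*, or *$(\varepsilon,\delta)$-private* for short, if
$$
\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta
$$
for every event $S$ and all $D,D'$ differing in one row. We use three standard facts.

- *Composition.* The parameters add under adaptive composition.
- *Group privacy.* For databases differing in at most $m$ rows, the inequality holds with parameters $(m\varepsilon,\ me^{m\varepsilon}\delta)$.
- *The exponential mechanism* [MT07]. Given $M$ candidates with scores of sensitivity $\sigma$, one can $(\varepsilon,0)$-privately select a candidate whose score is within $(2\sigma/\varepsilon)(\ln M+\lambda)$ of the minimum, except with probability $e^{-\lambda}$.

An algorithm is *$\rho$-zCDP* [BS16] if, on adjacent inputs, the log-likelihood ratio $Z$ of its output satisfies $\mathbb Ee^{\lambda Z}\le e^{\lambda(\lambda+1)\rho}$ for all $\lambda>0$. The parameter $\rho$ adds under adaptive composition. An $(\varepsilon,0)$-private algorithm is $(\varepsilon^2/2)$-zCDP. Adding Gaussian noise of variance $\sigma^2$ per coordinate to a vector of $\ell_2$-sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP. We need the following known conversion.

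**Lemma 2.1.** *If $\delta>0$, then $\varepsilon^2/(8L)$-zCDP implies $(\varepsilon,\delta)$-privacy.*

*Proof.* Take $\lambda=2L/\varepsilon\ge1$, so that $\mathbb Ee^{\lambda Z}\le e^L$. The additive term needed in the privacy inequality is
$$
\mathbb E(1-e^{\varepsilon-Z})_+\le\mathbb E(Z-\varepsilon)_+\le\lambda^{-1}\mathbb Ee^{\lambda(Z-\varepsilon)}\le\varepsilon e^{-L}\le\delta.\qquad\square
$$

### 2.2 Counting Queries and Accuracy

For $q:\mathcal X\to\{0,1\}$, let $q(D)$ be the average of $q$ over the rows of $D$. A family of queries is a finite list. Repetitions are allowed, and they matter only when $\beta>0$.

An answer vector $y$ is *$(\alpha,\beta)$-accurate* if $|y_q-q(D)|\le\alpha$ for all but a $\beta$ fraction of the queries. An algorithm is $(\alpha,\beta)$-accurate if, on every database, it outputs such a vector with probability at least $2/3$.

For $v\in\mathbb R^K$, put $\|v\|_{L_p}=(\frac1K\sum_q|v_q|^p)^{1/p}$. By Markov's inequality, error $\alpha$ in $L_p$ implies $(2\alpha,2^{-p})$-accuracy.

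The family $\mathcal M_{k,d}$ consists of the conjunctions $\prod_{j\in S}x_j$ with $S\subseteq[d]$ and $|S|\le k$. It satisfies $|\mathcal M_{k,d}|\le(ed/k)^k$ and $\log|\mathcal M_{k,d}|=\Theta(k\log(2d/k))$.

### 2.3 Sample Complexity

The sample complexity of $\mathcal Q$ is the least $n\ge1$ for which some $(\varepsilon,\delta)$-private algorithm on $\mathcal X^n$ is $(\alpha,\beta)$-accurate.

**Lemma 2.2.** *In proving our bounds, we may assume $\Delta\ge\Delta_0$ for any fixed constant $\Delta_0\ge1$.*

*Proof.* Suppose $\Delta<\Delta_0$. Privacy with parameters $(\delta/4,\delta/(4\Delta_0))$ implies $(0,\delta)$-privacy, and hence $(\varepsilon,\delta)$-privacy. That in turn implies $(\Delta_0\delta,\delta)$-privacy, and $\Delta_0\delta\le1$ when $c_0\le1/\Delta_0$. The first and last pairs have ratio $\Delta_0$. For both of them, and for $(\varepsilon,\delta)$, we have $\phi(b)=\Theta(1/\delta)$ for all $b\ge1$. Use the first pair for upper bounds and the last for lower bounds. $\square$

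## 3 Lower Bounds via Two-Level Fingerprinting

This section supplies the building block for our lower bounds: estimating $b$ attribute means to small constant average error takes $\Omega(\phi(b))$ rows.

### 3.1 The Hard Distribution

We generate records $x_{ai}\in\{0,1\}^b$ for $G$ clusters $a\in[G]$, each with $g$ members $i\in[g]$. Independently for each column $j\in[b]$:

1. Draw $p_j$ uniformly from $[0,1]$.
2. Independently for each cluster, draw $z_{aj}\sim\mathrm{Ber}(p_j)$. Then draw $\theta_{aj}\in[0,1]$ with density $2\theta$ if $z_{aj}=1$, and density $2(1-\theta)$ otherwise.
3. Independently for each member, draw $x_{aij}\sim\mathrm{Ber}(\theta_{aj})$.

Let $y\in[0,1]^b$ be any randomized function of the records. The *score* of cluster $a$ is
$$
S_a=\sum_jy_j(z_{aj}-p_j).
$$

We use one identity at both levels. If $P(\theta)=\theta^m(1-\theta)^{k-m}$, then $(m-k\theta)P=\theta(1-\theta)P'$. Integration by parts gives
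$$
\int_0^1(m-k\theta)P(\theta)\,d\theta=\int_0^1(2\theta-1)P(\theta)\,d\theta.\tag{3}
$$

**Lemma 3.1.** *If $\bar x$ is a convex combination of the records with fixed weights, then*
$$
\sum_a\mathbb ES_a\ge b/18-\mathbb E\|y-\bar x\|_1.
$$

*Proof.* Given $(z_{aj})_{a\in[G]}$, the variable $y_j$ is independent of $p_j$. Apply (3) with $k=G$ to each value of this bit vector. This gives
$$
\mathbb E\Big[y_j\sum_a(z_{aj}-p_j)\Big]=\mathbb E[y_j(2p_j-1)]\ge\mathbb E[\bar x_j(2p_j-1)]-\mathbb E|y_j-\bar x_j|.
$$
Since $\mathbb E[\bar x_j\mid p_j]=(1+p_j)/3$, the first term on the right is $1/18$. Sum over $j$. $\square$

Now fix a cluster and drop the index $a$. Define weights and member scores by
$$
\omega_j=\frac{p_j(1-p_j)}{p_j\theta_j+(1-p_j)(1-\theta_j)},\qquad T_i=\sum_jy_j\,\omega_j\,(x_{ij}-\theta_j).
$$
The denominator is at least $\min\{p_j,1-p_j\}$, so $0\le\omega_j\le1$.

**Lemma 3.2.** *The remainder $R=S-\sum_{i=1}^gT_i$ satisfies $\mathbb ER^2\le4g^2b$.*

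*Proof.* We have $R=\sum_jy_j\xi_j$, where
$$
\xi_j=z_j-p_j-\omega_j\sum_i(x_{ij}-\theta_j),\qquad|\xi_j|\le2g.
$$
Condition on $p_j=p$. Let $E$ be the event that $(x_{ij})_{i\in[g]}$ equals a given string with $m$ ones, and let $P(\theta)=\theta^m(1-\theta)^{g-m}$. Splitting on $z_j$,
$$
\mathbb E[(z_j-p)\mathbf 1_E]=2p(1-p)\int_0^1(2\theta-1)P(\theta)\,d\theta.
$$
The density of $\theta_j$ is $2(p\theta+(1-p)(1-\theta))$, so
$$
\mathbb E\Big[\omega_j\sum_i(x_{ij}-\theta_j)\mathbf 1_E\Big]=2p(1-p)\int_0^1(m-g\theta)P(\theta)\,d\theta.
$$
The two expressions agree by (3). Hence $\mathbb E[\xi_j\mid p_j,(x_{ij})_i]=0$.

Now condition on all the $p_j$, the records of all clusters, and $y$. The pairs $(z_j,\theta_j)$ are then independent across $j$, and each has its conditional law given $p_j$ and $(x_{ij})_i$. So the $\xi_j$ are independent with mean zero, and the bound follows. $\square$

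### 3.2 Lower Bounds for 1-Way Marginals

The constant $J$ below leaves room to amplify the success probability in Section 4.

**Theorem 3.3.** *For every constant $J\ge1$ there are constants $c_1\in(0,1)$, $b_0\in\mathbb N$, and $\Delta_0$ such that the following holds for $b\ge b_0$ and $\Delta\ge\Delta_0$. We have $c_1\phi(b)\ge1$. For every positive integer $u\le c_1\phi(b)$, there is a distribution on $(\{0,1\}^b)^u$ under which every $(J\varepsilon,J\delta)$-private algorithm with output $y\in[0,1]^b$ satisfies*
$$
\mathbb E\|y-\bar x\|_1\ge b/36,
$$
*where $\bar x$ is the average row.*

*Proof.* Let $c_2\le1/(J+2)$ be a small constant, and put
$$
r=\lfloor1/\varepsilon\rfloor,\qquad g=\lfloor c_2\min\{b,L\}\rfloor,\qquad G=\lceil u/(gr)\rceil.
$$
We choose $c_2$ first and $c_1$ second. We then take $b_0$ and $\Delta_0$ large enough that $g\ge1$, $L\le\Delta$, $e^L\le2\Delta$, and $c_1\phi(b)\ge1$.

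To form the database, generate $Gg$ records as in Section 3.1, list each of them $r$ times, and keep the first $u$ rows.

**Claim 3.4.** *Every cluster satisfies $\mathbb ES\le C(\sqrt{gb}+gb/\Delta)$, where $C$ depends only on $J$.*

*Proof of Claim 3.4.* With $\tau=g^2\sqrt b$, we have
$$
\mathbb ES\le\int_0^\tau\Pr[S>t]\,dt+\mathbb E(S-\tau)_+.\tag{4}
$$

We first bound the integral. Let $S'$ be the score when the algorithm is run with this cluster's rows replaced by zeros. Given the $p_j$, that output is independent of the cluster's $z_j$. Hoeffding's inequality therefore gives $\Pr[S'>t]\le e^{-2t^2/b}$. At most $gr\le g/\varepsilon$ rows were changed, so group privacy yields
$$
\Pr[S>t]\le\min\{1,e^{Jg-2t^2/b}\}+Jge^{Jg}/\Delta.
$$
The first term integrates to $O(\sqrt{gb})$. The second contributes $Jg^3e^{Jg}\sqrt b/\Delta$. This is at most $2J\sqrt b$, because $g^3e^{Jg}\le e^{(J+2)g}\le e^L\le2\Delta$.

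For the last term of (4), we use
$$
(S-\tau)_+\le\Big(R-\frac\tau2\Big)_++\sum_{i=1}^g\Big(T_i-\frac\tau{2g}\Big)_+
$$
and the inequality $(v-t)_+\le v^2/(4t)$ for $t>0$. By Lemma 3.2, the term containing $R$ has expectation at most $2\sqrt b$.

Let $T_i'$ be the score of member $i$ when only its own rows are replaced by zeros. Given that output and all the $p_j$ and $\theta_j$, the terms of $T_i'$ are independent and centered. Hence $\mathbb E(T_i')^2\le b/4$. The function $(T_i-\tau/(2g))_+$ takes values in $[0,b]$, and at most $r$ rows were changed. Therefore
$$
\mathbb E\Big(T_i-\frac\tau{2g}\Big)_+\le e^J\,\mathbb E\Big(T_i'-\frac\tau{2g}\Big)_++\frac{Je^Jb}\Delta\le\frac{e^J\sqrt b}{8g}+\frac{Je^Jb}\Delta.
$$
Summing over the $g$ members proves the claim. $\square$

We have $G\le1+2\varepsilon u/g$ and $g\ge c_2\min\{b,L\}/2$. Also, $\varepsilon u$ is at most both $c_1\sqrt{b\min\{b,L\}}$ and $c_1\Delta$. The claim gives
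$$
\sum_a\mathbb ES_a\le Cb\left(\sqrt{\frac gb}+\frac g\Delta+\frac{2\varepsilon u}{\sqrt{gb}}+\frac{2\varepsilon u}\Delta\right)\le Cb\left(\sqrt{c_2}+c_2+\frac{3c_1}{\sqrt{c_2}}+2c_1\right).
$$
Choose $c_2$ and then $c_1$ so that this is at most $b/36$, and apply Lemma 3.1. $\square$

From now on $J=601$, so $c_1$, $b_0$, and $\Delta_0$ are absolute constants. We may take $b_0\ge2$. By Lemma 2.2, we assume $\Delta\ge\Delta_0$.

## 4 A Composition Theorem

We now combine many copies of the hard distribution. The measurements used to separate the copies need one property.

**Definition 4.1.** A list $W$ of vectors in $\{\pm1\}^s$ is *$(\kappa,\zeta)$-norming* if, for every $v\in\mathbb R^s$, at least a $\zeta$ fraction of the $w\in W$ satisfy $|\langle w,v\rangle|\ge\kappa\|v\|_1$.

Let $\mathcal Q_{W,b}$ be the family of counting queries on $[s]\times\{0,1\}^b$ given by
$$
q_{w,j}(i,x)=\frac{1+w_i(2x_j-1)}2,\qquad w\in W,\ j\in[b].
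$$

**Theorem 4.2.** *There is a constant $c_3\in(0,1)$ such that the following holds. Let $W$ be $(\kappa,\zeta)$-norming with $\zeta>0$, and let $b\ge b_0$. If $\alpha\le c_3\kappa$ and $\beta\le c_3\zeta$, then $\mathcal Q_{W,b}$ has sample complexity at least $c_3\kappa s\,\phi(b)/\alpha$.*

*Proof.* Suppose that a private and accurate algorithm exists for some $n<c_3\kappa s\phi(b)/\alpha$. Run it $J$ times and take the median answer to each query. The result is $(J\varepsilon,J\delta)$-private.

By Hoeffding's inequality, with probability at least $0.99$, at least $3J/5$ of the runs are $(\alpha,\beta)$-accurate. In that event, a query with a wrong median is answered wrongly by at least $J/10$ accurate runs. So the medians are $(\alpha,10\beta)$-accurate.

Set $u=\min\{n,\lfloor c_1\phi(b)\rfloor\}$ and $s'=\min\{s,\lfloor n/u\rfloor\}$. We claim that
$$
\frac{\alpha n}{\kappa us'}\le\frac{2c_3}{c_1}.\tag{5}
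$$
If $s'=\lfloor n/u\rfloor$, then $us'\ge n/2$, and (5) follows from $\alpha\le c_3\kappa$. Otherwise $s'=s$ and $u<n$. Then $u\ge c_1\phi(b)/2$, and (5) follows from the bound on $n$.

Draw independent $u$-row databases $D_1,\dots,D_{s'}$ from Theorem 3.3. Form $D$ by tagging the rows of $D_i$ with $i$ and adding $n-us'$ copies of a fixed row. Let $\mu^j\in[0,1]^{s'}$ list the means of attribute $j$ in the subdatabases, padded with zeros to length $s$. Then
$$
q_{w,j}(D)=\frac un\langle w,\mu^j\rangle+(\text{a known constant}).
$$

Call a vector in $[0,1]^{s'}$ *consistent for $j$* if, when substituted for $\mu^j$, it differs from the median answer by more than $\alpha$ for less than a $\zeta/2$ fraction of $w\in W$. Let $\hat\mu^j$ be a consistent vector if one exists, and zero otherwise.

Suppose $\mu^j$ is itself consistent. Then some $w$ has both vectors within $\alpha$ of the median answer and also satisfies the norming inequality for $\hat\mu^j-\mu^j$. Hence
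$$
\|\hat\mu^j-\mu^j\|_1\le\frac{2\alpha n}{\kappa u}.
$$
When the medians are $(\alpha,10\beta)$-accurate, $\mu^j$ is consistent for all but a $20\beta/\zeta\le20c_3$ fraction of the $j$. By (5),
$$
\frac1{s'b}\,\mathbb E\sum_j\|\hat\mu^j-\mu^j\|_1\le\frac1{100}+20c_3+\frac{4c_3}{c_1}<\frac1{36}
$$
for small enough $c_3$.

Thus, for some $i$, the vector $(\hat\mu^j_i)_{j\in[b]}$ estimates the average row of $D_i$ with expected $\ell_1$ error below $b/36$. If we treat the other subdatabases as internal randomness, this vector is a $(J\varepsilon,J\delta)$-private function of $D_i$. This contradicts Theorem 3.3. $\square$

## 5 Applications of the Composition Theorem

We construct norming lists, and then apply Theorem 4.2 to marginals and to arbitrary queries.

### 5.1 Norming Lists

The first lemma is a standard fact of Kashin type [Kas77].

**Lemma 5.1.** *There is a constant $C_0\ge1$ such that, for every $h$, some list $H_h$ of at most $C_0h$ vectors in $\{\pm1\}^h$ has the following property. For every $v\in\mathbb R^h$, at least $1/8$ of the $w\in H_h$ satisfy $|\langle w,v\rangle|\ge\|v\|_2/2$. We may take $|H_1|=1$.*

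*Proof.* For uniform $w$ we have $\mathbb E\langle w,v\rangle^4\le3\|v\|_2^4$. By the Paley–Zygmund inequality, the event in question has probability at least $3/16$. These events are unions of two halfspaces, so they form a class of VC dimension $O(h)$. On $m$ random points, the expected largest deviation of their frequencies from their probabilities is $O(\sqrt{h/m})$ [Ver18, Section 8.3]. This is below $1/16$ for some $m=O(h)$. $\square$

For lists $U$ and $V$, let $U\otimes V$ be the list of all tensor products $u\otimes v$.

**Lemma 5.2.**

(a) *The list $\{\pm1\}^\ell\otimes H_h$ is $\big(1/(32\sqrt h),\ 2^{-\ell}/16\big)$-norming.*

(b) *The list $\{\pm1\}^\ell\otimes H_{h_1}\otimes\cdots\otimes H_{h_r}$ is $\big(16^{-r}/\sqrt{h_1\cdots h_r},\ \zeta\big)$-norming for some $\zeta>0$.*

*Proof.* In (b), let $h=h_1\cdots h_r$. In both parts, split $v$ into blocks $v_1,\dots,v_\ell\in\mathbb R^h$, and put $V=\sum_a\|v_a\|_2\ge\|v\|_1/\sqrt h$. For each $w\in\{\pm1\}^h$, some $\sigma\in\{\pm1\}^\ell$ satisfies
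$$
\langle\sigma\otimes w,v\rangle=\sum_a|\langle w,v_a\rangle|.
$$

(a) Let $Y(w)$ be the sum of $\|v_a\|_2$ over the blocks with $|\langle w,v_a\rangle|\ge\|v_a\|_2/2$. Then $Y\le V$, and $Y$ has average at least $V/8$ over $H_h$. So $Y(w)\ge V/16$ for at least $1/16$ of the $w$. For each such $w$, the right choice of $\sigma$ gives an inner product of at least $V/32$.

(b) Lemma 5.1 gives $\mathbb E_{w\in H_{h_i}}|\langle w,x\rangle|\ge\|x\|_2/16$ for all $x$. Such inequalities multiply under tensor products. Indeed, suppose two lists satisfy them with constants $\gamma$ and $\gamma'$, and let $X$ be a matrix with rows $X_i$. By Jensen's inequality,
$$
\mathbb E_{w,w'}|w^\top Xw'|\ge\gamma\,\mathbb E_{w'}\|Xw'\|_2\ge\gamma\,\big\|(\mathbb E_{w'}|\langle X_i,w'\rangle|)_i\big\|_2\ge\gamma\gamma'\|X\|_F.
$$
Hence some $w\in H_{h_1}\otimes\cdots\otimes H_{h_r}$ has $\sum_a|\langle w,v_a\rangle|\ge16^{-r}V$. Take $\zeta$ to be the reciprocal of the length of the whole list. $\square$

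### 5.2 Lower Bounds for $k$-Way Marginals

**Theorem 5.3.** *There is a constant $c_4>0$ such that the following holds. Let $2\le k\le d$, let $t$ be an integer with $1\le t\le c_4d$, and let $\alpha\le c_4^t$. Suppose that $k\le t+2$ or $\alpha\ge(t/d)^{t/2}$. Then for $\beta=0$ the sample complexity of $\mathcal M_{k,d}$ is at least $2^{-O(t)}\Lambda$, where $\Lambda$ is evaluated at $N=2^d$ and $K=|\mathcal M_{k,d}|$.*

*Proof.* Let $(h,\ell,b)$ attain $\Lambda$. Then
$$
h\le\alpha^{-2},\qquad b\le d,\qquad hb2^\ell\le(ed/k)^k.
$$
Put $r=\min\{k,t+2\}$ and form $r$ groups of $m=\lfloor d/r\rfloor$ attributes. We have $m\ge d/(2r)$, and $m\ge b_0$ if $c_4$ is small. Let $b'=\max\{b_0,\min\{b,m\}\}$, so that
$$
b/(2r)\le b'\le\min\{m,b_0b\}.
$$

We will simulate $\mathcal Q_{W,b'}$ for $W=\{\pm1\}^{\ell'}\otimes H_{h_1}\otimes\cdots\otimes H_{h_r}$. A point of its universe is a tuple $(a,i_1,\dots,i_r,x)$. Each query $q$ satisfies
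$$
2q-1=\big[w^{(1)}_{i_1}(2x_j-1)\big]\cdot\big[\sigma_aw^{(2)}_{i_2}\big]\cdot w^{(3)}_{i_3}\cdots w^{(r)}_{i_r},\tag{6}
$$
where $\sigma\in\{\pm1\}^{\ell'}$ and $w^{(f)}\in H_{h_f}$.

Our goal is to encode each point in $\{0,1\}^d$ so that the $f$th factor of (6) equals $2M-1$ for a conjunction $M$ of attributes in group $f$. In each of two cases we specify $\ell'$ and numbers $m_f\ge1$. The encoding will exist whenever $|H_{h_f}|\le m_f$ for all $f$.

*Case $k\le t+2$.* Here $r=k$. Set
$$
\ell'=\min\{\ell,\lfloor\log m\rfloor\},\qquad m_1=m/b',\qquad m_2=m/2^{\ell'},\qquad m_f=m\quad(f\ge3).
$$
Each factor of (6) then ranges over at most $m$ functions, and we store each function as one attribute. Since $hb2^\ell\le(2em)^k$, we have $\ell'=\Omega(\ell/k)$ and
$$
\prod_fm_f\ge\frac{m^k}{b_0b2^\ell}\ge\frac h{b_0(2e)^k}.
$$

*Case $k>t+2$.* Set $m_1=m_2=1$ and $m_f=m$ for $f\ge3$. We will have $h_1=h_2=1$, and we take $H_1=\{1\}$. Then
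$$
\prod_fm_f\ge(d/(6t))^t\ge6^{-t}\alpha^{-2}\ge6^{-t}h.
$$
Encode every factor except the second as before. For the second, set
$$
k'=\min\{k-r+1,\lfloor m/2\rfloor\}\ge\frac k{6r},\qquad\ell'=k'\lfloor\log(m/k')\rfloor.
$$
Split $[\ell']$ into $k'$ equal parts. For each subset $Z$ of each part, store the attribute $\mathbf 1[a\notin Z]$. This uses at most $m$ attributes. The function $(1+\sigma_a)/2$ is the conjunction of $k'$ of them: in each part, take $Z$ to be the positions where $\sigma$ is $-1$. Finally,
$$
\ell\le k\log(ed/k)\le6rk'\log(2erm/k')=O(r^2\ell').
$$

In both cases, expanding (6) gives a linear combination of conjunctions of at most $k$ attributes. Its coefficients have total absolute value at most $3^r$. So an $(\alpha,0)$-accurate private algorithm for $\mathcal M_{k,d}$ yields a $(3^r\alpha,0)$-accurate private algorithm for $\mathcal Q_{W,b'}$ with the same $n$.

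It remains to choose the $h_f$. Start from $h_f=\max\{1,\lfloor m_f/C_0\rfloor\}\ge m_f/(2C_0)$. Decrease these numbers one unit at a time until their product $h'$ is at most $(c_348^{-r}/\alpha)^2$. This target is at least $1$ when $c_4\le c_348^{-3}$. Each step at most halves the product, so $h'\ge2^{-O(t)}h$.

Lemma 5.2(b) and Theorem 4.2, applied with error $3^r\alpha$, now give
$$
n\ge\frac{c_3\,48^{-r}\sqrt{h'}\,\ell'\,\phi(b')}\alpha\ge2^{-O(t)}\Lambda.\qquad\square
$$

### 5.3 Lower Bounds for Arbitrary Queries

*Proof of the lower bound in Theorem 1.1.* Let $(h,\ell,b)$ attain $\Lambda$. For a large constant $M\ge4$, put
$$
h'=\lceil h/M\rceil,\qquad\ell'=\lceil\ell/M\rceil,\qquad b'=\max\{b_0,\lceil b/M\rceil\},
$$
and take $W=\{\pm1\}^{\ell'}\otimes H_{h'}$.

If $x\le M$, then $\lceil x/M\rceil=1$. If $x>M$, then $\lceil x/M\rceil\le(2/M)x$ and $2^{\lceil x/M\rceil}\le(2/M)2^x$. By (2), the universe size and the number of queries of $\mathcal Q_{W,b'}$ are therefore at most
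$$
h'\ell'2^{b'}\le2^{b_0}\max\{1,2N/M\}\qquad\text{and}\qquad C_0h'b'2^{\ell'}\le2C_0b_0\max\{1,K/M\}.
$$
In the same way,
$$
\alpha\sqrt{h'}\le\max\{c_0,\sqrt{2/M}\},\qquad\beta2^{\ell'}\le\max\{2c_0,2/M\}.
$$
Choose $M$ large and then $c_0$ small. The two sizes are then at most $N$ and $K$, and Theorem 4.2 applies with the parameters of Lemma 5.2(a). The sample complexity is at least
$$
\frac{c_3\sqrt{h'}\,\ell'\,\phi(b')}{32\alpha}=\Omega(\Lambda).\qquad\square
$$

## 6 Constructing the Matching Algorithms

Fix $K$ queries on $N$ points. Let $a_x=(q(x))_{q\in\mathcal Q}$, and let $A$ be the matrix with columns $a_x$. Write $\pi$ for the empirical distribution of $D$, and $\mu=A\pi$ for the vector of true answers. Sections 6.1 and 6.2 assume $\delta>0$.

### 6.1 Answering Most Queries

For $\eta>0$, define
$$
F_\eta(v)=\frac1\eta\ln\Big(\frac1K\sum_q\cosh(\eta v_q)\Big).
$$
This function is convex and nonnegative, and it vanishes at $0$. Since $e^{|u|}\le2\cosh u$,
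$$
\frac1K\sum_qe^{\eta(|v_q|-F_\eta(v))}\le2.\tag{7}
$$
Combining (7) with $u_+^p\le(p/e)^pe^u$ gives, for $p\ge2$,
$$
\|v\|_{L_p}\le F_\eta(v)+p/\eta.\tag{8}
$$

A *selection loop* runs for $T$ rounds. In round $t$ it computes a guess $y_t\in\mathbb R^K$ from previously released information. It then releases one of the $2K$ signed standard basis vectors $g_t$, chosen with probability proportional to $\exp(\eta\langle g_t,\mu-y_t\rangle)$. It outputs $\bar y=\frac1T\sum_ty_t$.

**Lemma 6.1.** *A selection loop is $(2T\eta^2/n^2)$-zCDP, and*
$$
\mathbb EF_\eta(\mu-\bar y)\le\mathbb E\,\frac1T\sum_t\langle g_t,\mu-y_t\rangle.
$$

*Proof.* Each round is $(2\eta/n,0)$-private, which gives the first claim. Let $v=\mu-y_t$. Given the past, $g_t$ has mean $\nabla F_\eta(v)$. By convexity, $\langle\nabla F_\eta(v),v\rangle\ge F_\eta(v)$. Average over $t$ and apply Jensen's inequality. $\square$

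**Lemma 6.2.** *Let $p\ge2$, $b\ge1$, and $\alpha\le1$. Under each of the following conditions, there is a $(2\varepsilon,\delta)$-private algorithm with $\mathbb E\|y-\mu\|_{L_p}=O(\alpha)$:*

(a) $p=2$ *and* $n\ge C\sqrt{KL}/(\varepsilon\alpha)$;

(b) $n\ge Cp/(\delta\alpha^2)$;

(c) $n\ge Cp\sqrt{bL}/(\varepsilon\alpha^2)$ *and* $N\le4^bp/\alpha^2$.

*Proof.* (a) Add Gaussian noise of variance $\alpha^2$ to each answer. This is $K/(2\alpha^2n^2)$-zCDP, and Lemma 2.1 applies.

(b) Answer the queries on $m=\lceil p/\alpha^2\rceil$ rows sampled with replacement. A given row is used with probability at most $m/n\le\delta$, so this is $(0,\delta)$-private. By Hoeffding's inequality, each error has $p$th absolute moment at most $(O(\sqrt{p/m}))^p$.

(c) We start multiplicative weights from a noisy histogram. Add Laplace noise of scale $2/(\varepsilon n)$ to each entry of $\pi$, and let $\tilde\pi$ be the Euclidean projection of the result onto the simplex. This step is $(\varepsilon,0)$-private. The residual $v=\pi-\tilde\pi$ satisfies
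$$
\|v\|_1\le2,\qquad\mathbb E\|v\|_2^2\le8N/(\varepsilon n)^2.
$$
Define a probability distribution on $\mathcal X\times\{\pm1\}$ by
$$
\nu(x,\sigma)=\frac{(\sigma v_x)_+}2+\frac{1-\|v\|_1/2}{2N}.
$$
Then $\mu=A\tilde\pi+2\sum_{x,\sigma}\nu(x,\sigma)\sigma a_x$. By Jensen's inequality, the relative entropy $H$ of $\nu$ from the uniform distribution satisfies
$$
H\le\ln(2N\|\nu\|_2^2)\le\ln(2+N\|v\|_2^2).
$$
Since $N\le4^b\varepsilon n$, we get $\mathbb EH\le\ln(2+8\cdot16^b)=O(b)$.

Run a selection loop with $T=\lceil b/\alpha^2\rceil$ and $\eta=p/\alpha$. Its guesses are defined by
$$
f_t(x,\sigma)=2\sigma\langle g_t,a_x\rangle,\qquad\nu_t\propto\exp\Big(\alpha\sum_{t'<t}f_{t'}\Big),\qquad y_t=A\tilde\pi+2\sum_{x,\sigma}\nu_t(x,\sigma)\sigma a_x.
$$
Consider the logarithm of the uniform average of $\exp(\alpha\sum_tf_t)$. By Jensen's inequality, it is at least $\alpha\sum_t\langle f_t,\nu\rangle-H$. Since $|f_t|\le2$, Hoeffding's lemma applied in each round shows that it is at most $\alpha\sum_t\langle f_t,\nu_t\rangle+2\alpha^2T$. Therefore
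$$
\frac1T\sum_t\langle g_t,\mu-y_t\rangle=\frac1T\sum_t\langle f_t,\nu-\nu_t\rangle\le\frac H{\alpha T}+2\alpha.
$$
Lemma 6.1 and (8) give expected $L_p$ error $O(\alpha)$. The loop is $4bp^2/(\alpha^4n^2)$-zCDP, so it is $(\varepsilon,\delta)$-private by Lemma 2.1. $\square$

### 6.2 From Most Queries to All Queries

**Lemma 6.3.** *Let $p\ge2$, $T\ge1$, $K\le T2^p$, and $n\ge Cp\sqrt{TL}/(\varepsilon\alpha)$. For every public vector $y\in\mathbb R^K$, there is an $(\varepsilon,\delta)$-private algorithm whose output $y'$ satisfies*
$$
\mathbb E\|y'-\mu\|_\infty\le11\alpha\qquad\text{whenever}\qquad\|y-\mu\|_{L_p}\le\alpha.
$$

*Proof.* Increase $T$ to the next power $16^I$. For $0\le i\le I+1$, set
$$
T_i=16^{I-i},\qquad\gamma_i=2\alpha\,2^{-i},\qquad\eta_i=\frac{p+3(i+1)}{\gamma_i},\qquad R_i=\gamma_i\sqrt{T_i}.
$$
Start with $y^{(0)}=y$. Phase $i=0,\dots,I$ is a selection loop with parameters $T_i$ and $\eta_i$. Its guesses are $y_1=y^{(i)}$ and $y_{t+1}=y_t+\gamma_ig_t$. Call its output $y^{(i+1)}$, and return $y'=y^{(I+1)}$.

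The total zCDP parameter is
$$
\sum_i\frac{2T_i\eta_i^2}{n^2}=\frac T{2\alpha^2n^2}\sum_i4^{-i}(p+3i+3)^2=O\Big(\frac{Tp^2}{\alpha^2n^2}\Big).
$$
Privacy follows from Lemma 2.1.

For accuracy we track a quantity that the algorithm never needs to compute:
$$
\tau_i=\min\{\|\mu-z\|_\infty:\ \|z-y^{(i)}\|_2\le R_i\}.
$$
For $\tau\ge0$, we have $\tau_i\le\tau$ exactly when $\sum_q(|\mu_q-y^{(i)}_q|-\tau)_+^2\le R_i^2$. Initially,
$$
\sum_q(|\mu_q-y_q|-2\alpha)_+^2\le(2\alpha)^{2-p}\sum_q|\mu_q-y_q|^p\le4\alpha^2K2^{-p}\le R_0^2.
$$
Thus $\tau_0\le2\alpha$.

Condition on the history before phase $i$, and let $z$ attain $\tau_i$. Summing the identity
$$
\|z-y_{t+1}\|_2^2=\|z-y_t\|_2^2-2\gamma_i\langle g_t,z-y_t\rangle+\gamma_i^2
$$
over the phase gives $\frac1{T_i}\sum_t\langle g_t,z-y_t\rangle\le\gamma_i$. Also $\langle g_t,\mu-z\rangle\le\tau_i$. Writing $v=\mu-y^{(i+1)}$, Lemma 6.1 yields
$$
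\mathbb EF_{\eta_i}(v)\le\tau_i+\gamma_i.
$$
By (7) and the inequality $u_+^2\le e^u$,
$$
\sum_q\big(|v_q|-F_{\eta_i}(v)-\gamma_i\big)_+^2\le\frac{2Ke^{-\eta_i\gamma_i}}{\eta_i^2}\le\frac{2\gamma_i^2}{25}\,Te^{-3(i+1)}\le R_{i+1}^2.
$$
So $\tau_{i+1}\le F_{\eta_i}(v)+\gamma_i$, and hence $\mathbb E\tau_{i+1}\le\mathbb E\tau_i+2\gamma_i$. Summing over the phases gives $\mathbb E\tau_{I+1}\le10\alpha$. Finally, $\|y'-\mu\|_\infty\le\tau_{I+1}+R_{I+1}$ and $R_{I+1}\le\alpha$. $\square$

### 6.3 Pure Privacy from Shrinking Nets

Let $B$ be the convex hull of the vectors $\pm a_x$. Fix a norm on $\mathbb R^K$. For $m>0$, let $\operatorname{rad}(m)$ be the least radius for which $B$ can be covered by at most $e^m$ balls with centers in the span of $B$. In both $L_p$ and $\ell_\infty$, we have $\operatorname{rad}(m)\le1$.

The following estimates are classical (see [Car85]). We include a proof for completeness.

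**Lemma 6.4.** *In $L_p$ with $p\ge2$, we have $\operatorname{rad}(m)=O\big(\sqrt{p\ln(e+N/m)/m}\big)$. In $\ell_\infty$, we have $\operatorname{rad}(m)=O\big(\sqrt{\ln(e+K/m)\ln(e+N/m)/m}\big)$.*

*Proof.* For an integer $M\ge1$ and a small constant $c$, put $\lambda=\ln(e+M/m)$ and $j=\lfloor cm/\lambda\rfloor$. At most $e^m$ vectors $z\in\mathbb Z^M$ have $\|z\|_1\le j$. This is clear if $j=0$. Otherwise their number is at most $\binom{2M+j}j\le(e+2eM/j)^j$. The last expression increases with $j$, so its logarithm is at most $(cm/\lambda)(2\lambda+\ln(3e/c))\le m$.

For $L_p$, take $M=N$. If $j=0$, the claim follows from $\operatorname{rad}(m)\le1$. Otherwise, write a point of $B$ as the mean of a distribution on the vectors $\pm a_x$, and average $j$ independent samples. The expected $L_p$ error is $O(\sqrt{p/j})$. Every such average is $Az/j$ for an integer vector with $\|z\|_1\le j$, so these averages form the required cover.

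For $\ell_\infty$, take $M=K$, $p=2\lambda$, and $R=e/\sqrt c$. If $\|v\|_{L_p}\le1$, round each coordinate of $v/R$ toward zero to obtain $z\in\mathbb Z^K$. Then $\|v-Rz\|_\infty\le R$, and
$$
\|z\|_1\le\sum_q|v_q/R|^p\le KR^{-p}\le cme^{-\lambda}\le cm/\lambda.
$$
So the unit ball of $L_p$ is covered by at most $e^m$ balls of $\ell_\infty$-radius $R$. Refine the $L_p$ cover of $B$ in this way, and move the centers into $B$ by doubling the radius. This proves the claim at $2m$, which suffices. $\square$

**Lemma 6.5.** *Let $m_0\ge1$ and $n\ge672m_0/\varepsilon$. Suppose that $\operatorname{rad}(m)\le E(m_0/m)^{2/3}$ for all $m\le m_0$. Then some $(\varepsilon,0)$-private algorithm has error $O(E)$ in the given norm with probability at least $0.9$. If also $\min\{N,K\}\le256m_0$, the error can be taken to be $O(Em_0/(\varepsilon n))$.*

*Proof.* For $i\in\mathbb Z$, set
$$
\varepsilon_i=\frac\varepsilon{12}2^{-|i|/4},\qquad m_i=m_02^{-i-|i|/4},\qquad t_i=\frac{672m_0}{\varepsilon n}2^{-i}.
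$$
Then $\sum_i\varepsilon_i\le\varepsilon$. Let $i_0\le0$ be the largest index with $t_{i_0}\ge1$, and let $i_1>0$ be the least index with $m_{i_1}\le1/2$. Write $U$ for the unit ball of the norm, and put
$$
r_i=\sum_{i_0\le j<i}t_j\operatorname{rad}(m_j).
$$
We maintain vectors $y_i$ in the span of $B$ such that
$$
\mu-y_i\in t_iB+r_iU.\tag{9}
$$
This holds at the start with $y_{i_0}=0$.

For $i_0\le i<i_1$, let $\mathcal C_i$ be the set of centers of a cover attaining $\operatorname{rad}(m_i)$. Choose $y_{i+1}$ from $y_i+t_i\mathcal C_i$ by the $\varepsilon_i$-private exponential mechanism with score
$$
f(y)=\min\{t\ge0:\ \mu-y\in tB+r_{i+1}U\}.
$$
Changing one row moves $\mu$ by an element of $(2/n)B$, so the score has sensitivity $2/n$. The whole algorithm is therefore $(\varepsilon,0)$-private.

If (9) holds at $i$, some candidate has score zero. Except with probability $e^{-6m_i}$, the selected score is then at most $28m_i/(\varepsilon_in)=t_{i+1}$, which is (9) at $i+1$. The $m_i$ in use exceed $1/2$, and consecutive ones differ by a factor of at least $2^{3/4}$. The total failure probability is thus at most $\sum_{j\ge0}\exp(-3\cdot2^{3j/4})<0.1$.

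Output $y_{i_1}$. Since $e^{m_{i_1}}<2$, a single ball of radius $\operatorname{rad}(m_{i_1})$ covers $B$. By symmetry of $B$, it can be centered at $0$. So the error is at most
$$
\sum_{i=i_0}^{i_1}t_i\operatorname{rad}(m_i).
$$
The terms with $i\ge0$ sum to at most $t_0E\sum_{i\ge0}2^{-i/6}=O(t_0E)$. For the first claim, decrease $\varepsilon$ until $t_0=1$, so that there are no other terms.

For the second claim, the span of $B$ has dimension at most $256m_0$. Within it, for $\gamma\le1$, a ball of radius $E$ is covered by at most $(3/\gamma)^{256m_0}$ balls of radius $\gamma E$. Hence, for $m\ge m_0$,
$$
\operatorname{rad}(m)\le3E\exp\Big(-\frac{m-m_0}{256m_0}\Big)=O\big(E(m_0/m)^2\big).
$$
The terms with $i<0$ therefore sum to $O(t_0E\sum_{i<0}2^{-|i|/2})=O(t_0E)$ as well. $\square$

### 6.4 Putting Together the Upper Bound

*Proof of the upper bound in Theorem 1.1.* It suffices to achieve $(3\varepsilon,3\delta)$-privacy and $(O(\alpha),\beta)$-accuracy with $O(\Lambda)$ rows. Indeed, dividing $\varepsilon$ and $\delta$ by $3$ multiplies $\Lambda$ by $3$. Dividing $\alpha$ by a constant $C$ multiplies $\Lambda$ by $O(C^2)$, as one sees by replacing $h$ with $\max\{1,\lfloor h/C^2\rfloor\}$.

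Let $b^*=\Delta^2/L$, with $b^*=\infty$ if $\delta=0$. By Lemma 2.2, we may assume $b^*\ge14L$. Among all *real* triples $h,\ell,b\ge1$ that satisfy (2) and $b\le b^*$, choose one that maximizes $\sqrt h\,\ell b$. Since $b\le b^*$, we have $\varepsilon\phi(b)=\min\{b,\sqrt{bL}\}$. Take
$$
n=\big\lceil C\sqrt h\,\ell\,\phi(b)/\alpha\big\rceil.
$$
Rounding the triple down to integers shows that $n=O(\Lambda)$.

**Claim 6.6.** *At least one of the following holds:*

1. $h>\alpha^{-2}/2$;
2. $b<7$ *and* $N<256h\ell$;
3. $\ell<7$ *and* $K<256hb$.

*Moreover, if $h\ge2$, then*
$$
\big(N<h\ell4^b\ \text{ or }\ b>b^*/2\big)\qquad\text{and}\qquad\big(K<hb4^\ell\ \text{ or }\ 4^{-\ell}<\beta\big).\tag{10}
$$

*Proof of Claim 6.6.* Double $h$, and subtract $1$ from each of $\ell$ and $b$ that is at least $7$. The objective grows by a factor of at least $\sqrt2(6/7)^2>1$, so some constraint must fail. Failure of $h\le\alpha^{-2}$ gives item 1. The constraint involving $N$ can fail only if $b<7$ and $N<2h\ell2^b$, which gives item 2. The constraint involving $K$ gives item 3 in the same way.

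If $h\ge2$, the triples $(h/2,\ell,2b)$ and $(h/2,2\ell,b)$ also have a larger objective. The first can violate only $b\le b^*$ or the constraint involving $N$. The second can violate only the constraints involving $\beta$ or $K$. This gives (10). $\square$

The rest of the proof uses only upper bounds on $N$ and $K$, so it also covers smaller families. Put $p=2\ell$.

*Case $b\le7L$.* Here $\phi(b)=\Theta(b/\varepsilon)$ and $b\le b^*/2$. Let $m_0=h\ell b$. Since $h\le\alpha^{-2}$, we have $n\ge672m_0/\varepsilon$. We check the covering hypothesis of Lemma 6.5 with $E=O(1/\sqrt h)$.

If $h<2$, it holds in $\ell_\infty$ because $\operatorname{rad}(m)\le1$.

If $h\ge2$, then (10) gives $N<4^bm_0$. So for $m\le m_0$,
$$
\ln(e+N/m)=O\big(b(m_0/m)^{1/6}\big).
$$
When $K<hb4^\ell$, we likewise have $\ln(e+K/m)=O(\ell(m_0/m)^{1/6})$, and we use the norm $\ell_\infty$. Otherwise $2^{-p}<\beta$, and we use $L_p$. In either norm, Lemma 6.4 gives
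$$
\operatorname{rad}(m)=O\Big(\sqrt{\ell b/m}\,(m_0/m)^{1/6}\Big)=O\big(h^{-1/2}(m_0/m)^{2/3}\big).
$$

Under item 1 of Claim 6.6, Lemma 6.5 gives error $O(h^{-1/2})=O(\alpha)$. Under item 2 or 3 we have $\min\{N,K\}\le256m_0$, so it gives error $O(\sqrt h\,\ell b/(\varepsilon n))=O(\alpha)$. In the chosen norm, this implies $(O(\alpha),\beta)$-accuracy.

*Case $b>7L$.* Here $\delta>0$ and $\phi(b)=\sqrt{bL}/\varepsilon$, and item 2 is impossible.

Under item 3, we have $n\ge C\sqrt{KL}/(16\varepsilon\alpha)$. Run Lemma 6.2(a), followed by Lemma 6.3 with exponent $2$ and $T=K$.

Under item 1, we have $h\ge2$ and $n\ge Cp\sqrt{bL}/(4\varepsilon\alpha^2)$. By (10), one of two algorithms has expected $L_p$ error $O(\alpha)$:

- If $N<h\ell4^b$, then Lemma 6.2(c) applies.
- If $b>b^*/2$, then $\sqrt{bL}/\varepsilon\ge1/(2\delta)$, and Lemma 6.2(b) applies.

If $2^{-p}<\beta$, this already gives the required accuracy. Otherwise (10) gives $K<hb2^p$, and we finish by running Lemma 6.3 with $T=hb$.

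In each of these procedures, Markov's inequality gives error $O(\alpha)$ after the first stage with probability at least $0.9$. We invoke Lemma 6.3 with this error bound in place of $\alpha$. A second use of Markov's inequality gives overall success probability at least $0.8$. The stages together are $(3\varepsilon,3\delta)$-private. $\square$

*Proof of Corollary 1.2.* Let $Z=2\alpha^2K/d\ge2$. The triple
$$
\big(\lfloor\alpha^{-2}\rfloor,\ \lfloor\log\min\{1/\beta,Z\}\rfloor,\ \lfloor d/3\rfloor\big)
$$
is admissible, since each of $h$, $\ell$, and $2^b$ is at most $2^{d/3}$, and $hb2^\ell\le2K/3$. This gives the lower bound.

Conversely, every admissible triple has $b\le d$ and $\ell\le\log\min\{1/\beta,K\}$. Hence
$$
\Lambda\le\alpha^{-2}\phi(d)\log\min\{1/\beta,K\}.
$$
If $K\ge(d/\alpha^2)^2$, then $\log K\le2\log Z$ and we are done.

If $\delta\le\varepsilon/d$, then $\phi(b)\le\phi(d)\sqrt{b/d}$ for $b\le d$. Put $u=\alpha^2hb/d\le1$. Then $2^\ell\le Z/u$, so
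$$
\frac{\sqrt h\,\ell\,\phi(b)}\alpha\le\frac{\phi(d)}{\alpha^2}\sqrt u\,\log\frac Zu=O\Big(\frac{\phi(d)\log Z}{\alpha^2}\Big).
$$
Together with the previous bound on $\Lambda$, this proves the corollary. $\square$

*Proof of Theorem 1.3.* The upper bound is Theorem 1.1. For the lower bound, take $c_0\le c_4$. Apply Theorem 5.3 with $t=3a$ if $\alpha\le c_4^{3a}$, and with $t=1$ otherwise. Its hypotheses hold once $d$ is large in terms of $a$.

For the closed form, note that $K\ge\binom d{a+1}$ and $d/\alpha^2\le d^{1+0.998a}$. Hence $\log(\alpha^2K/d)=\Omega_a(\log K)$. For large $d$, the triple
$$
\big(\lfloor\alpha^{-2}\rfloor,\ \lfloor\log(\alpha^2K/d)\rfloor,\ \lfloor d/2\rfloor\big)
$$
is admissible. Every admissible triple has $\ell\le\log K$ and $b\le d$. So $\Lambda=\Theta_a(\phi(d)\log K/\alpha^2)$, and $\log K=\Theta(k\log(2d/k))$. $\square$
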